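\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mvk}{\textbf{\textit{mv-K}}}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}

\title{Many-Valued Counterparts of Modal Logics:\\
When Do Finitely Many Axioms Suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base logic is a finite lattice of truth values together with finitely many connectives given by truth tables. It turns every normal modal logic into a many-valued one, in which necessity and possibility are the infimum and the supremum along a two-valued accessibility relation. We determine the base logics over which every finitely axiomatizable normal modal logic has a strongly complete calculus of labelled sequents that extends the minimal one by finitely many axioms. Two conditions on the truth tables are necessary and sufficient, and their conjunction is decidable. If they hold, the axioms can be computed from the two-valued ones. Otherwise, one of two fixed Sahlqvist logics cannot be axiomatized even by infinitely many additional axioms and rules in a bounded number of variables. The first condition alone is equivalent to the Hennessy--Milner property, and it characterizes the same transfer for very simple Sahlqvist logics. It implies the second condition when the lattice operations are definable. If, in addition, the truth values are linearly ordered, it is also the criterion for weak completeness.
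\end{abstract}

\section{Introduction}

A (two-valued) normal modal logic is usually presented by adding a few axiom schemes to~K. For instance,
\begin{equation}\label{eq:four}
\Box\varphi\supset\Box\Box\varphi
\end{equation}
gives the logic of transitive frames, and Sahlqvist's theorem provides a completeness result of this kind for a large class of schemes, see~\cite{BRV}.

Karniel and Kaminski~\cite{KK} introduced a many-valued counterpart \mvk{} of~K. It is a calculus of sequents of formulas labelled with truth values, and it is defined over an arbitrary \emph{base logic}, that is, for any truth tables on a finite chain. They also found strongly complete counterparts of D, T, K4, S4, B, and S5. Each of them needs just one or two additional axiom schemes, whatever the base logic is. For~\eqref{eq:four}, the schemes say that the value of $\Box\varphi$ is at most that of $\Box\Box\varphi$, and dually for~$\Diamond$.

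In this paper we determine the base logics for which the same can be done for \emph{every} finitely axiomatizable normal modal logic. The truth values may form any finite lattice. The answer consists of two conditions on the functions definable by the connectives. Condition~(E) says that each pair of truth values is needed for the infimum or for the supremum of some definable binary function. Condition~(D) says that each relation on the truth values, of any arity, can be read off a bounded number of definable functions. We prove that the base logics fall into three nonempty classes.
\begin{itemize}
\item If (E) and (D) hold, the counterpart of every finitely axiomatizable normal modal logic results from \mvk{} by adding finitely many axioms.
\item If (E) holds and (D) fails, this is still so for the logics given by finitely many very simple Sahlqvist formulas, but not for the logic of the scheme
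\begin{equation}\label{eq:geach}
\Box\Box\varphi\supset\Box\Diamond\Diamond\varphi
\end{equation}
\item If (E) fails, it is not so for one fixed logic given by two very simple Sahlqvist formulas.
\end{itemize}
In both negative statements, no set of additional axioms and rules in a bounded number of variables is sound and strongly complete. The class of a base logic can be computed from its truth tables and its order. For example, the finite-valued {\L}ukasiewicz logics are in the first class. Over the logics of Kleene and Belnap, on the other hand, \eqref{eq:geach} has no finite counterpart, although it has the same form as~\eqref{eq:four}.

The passage from two-valued to many-valued modal logics has been studied from several directions. In~\cite{Thomason} and~\cite{BCN}, finitely-valued modal logics are translated into the two-valued one, and we use this translation in Lemma~\ref{l:canonical}. It is also shown in~\cite{BCN} that many base logics, including all finite Heyting algebras and MV-algebras, define the same classes of frames as the two-valued logic does. In~\cite{BFK}, Sahlqvist formulas are shown to keep their frame conditions over bi-G\"odel logic. These results deal with defining a class of frames. Our question is whether its logic can be axiomatized, and the answer is different.

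In~\cite{BEGR}, minimal modal logics are axiomatized over finite residuated lattices with truth constants and over finite MV-chains, and their extensions are left for further research. In~\cite{HT}, completeness of extensions is studied for {\L}ukasiewicz logics.

The closest positive results that we know of are in~\cite{KPT}. There, one-step completeness, expressivity, and certain axiomatizations of coalgebraic logics are lifted from the two-element Boolean algebra to semi-primal algebras with a bounded lattice reduct. Such algebras satisfy (E) and (D), but semi-primality is not necessary, see Examples~\ref{e:luk} and~\ref{e:goedel}.

Difficulties caused by a lack of connectives are known in the two-valued case. They are discussed in~\cite{Dunn} for positive modal logic and in~\cite{KKTWZ} for strictly positive logics. In~\cite{CJ}, a Sahlqvist theorem for positive modal logic is proved for a different semantics, whose frames carry an additional order.

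In~\cite{MM14,MM18}, the Hennessy--Milner property of chain-based modal logics is characterized by the existence of distinguishing propositional formulas. Condition~(E) is a two-variable condition of that kind, and the idea of relating it to bisimulations comes from these papers. Our negative results follow a familiar pattern, cf.~\cite{Hughes,HV}: a large structure violates a condition, but boundedly many of its colourings cannot detect the violation. The new point is to carry this out for all truth tables at once, exactly up to the boundary of the positive result.

The rest of the paper is arranged in the following way. Section~\ref{s:logic} contains the definitions, examples, and the main theorem. Sufficiency of our conditions is proved in Section~\ref{s:suff}, and their necessity in Section~\ref{s:nec}. In Section~\ref{s:dec} we derive decidability from the dual Ramsey theorem. Section~\ref{s:hm} relates the conditions to the Hennessy--Milner property, and Section~\ref{s:weak} deals with weak completeness and Hilbert-style calculi over chains.

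Two conventions delimit the results. Accessibility is always two-valued, and both $\Box$ and $\Diamond$ are in the language. Also, an additional rule has a fixed finite shape. Thus, a new rule scheme with arbitrarily many side formulas counts as an infinite set of rules, and our negative results do not exclude it.

\section{Many-valued counterparts of modal logics}\label{s:logic}

Throughout, $V$ is a lattice with $n\geq2$ elements, whose least and greatest elements are $\zero$ and $\one$. A \emph{base logic} consists of $V$ and a finite set of connectives, each with a truth table $\ast:V^\ell\to V$. The lattice operations need not be among the connectives.

The set $\F$ of formulas is generated from countably many variables by the connectives, $\Box$, and $\Diamond$. A \emph{term} is a formula without $\Box$ and $\Diamond$. A term whose variables are among $p_1,\ldots,p_m$ defines a \emph{term function} $V^m\to V$.

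A \emph{labelled formula} is a pair $(\varphi,a)\in\F\times V$, and a \emph{sequent} is an expression $\Gamma\to\Delta$, where $\Gamma$ and $\Delta$ are finite sets of labelled formulas.

A \emph{model} $M=\langle W,R,I\rangle$ consists of a Kripke frame $\langle W,R\rangle$ and values $I(u,p)\in V$ for all worlds $u$ and variables $p$. We write $S(u)$ for the set of successors of $u$, and $S^j(u)$ for the set of worlds reachable from $u$ in exactly $j$ steps. A \emph{dead end} is a world without successors. The connectives are evaluated at each world by their tables, and
\[
I(u,\Box\varphi)=\inf\{I(v,\varphi):v\in S(u)\},\qquad
I(u,\Diamond\varphi)=\sup\{I(v,\varphi):v\in S(u)\}
\]
A world $u$ satisfies $(\varphi,a)$ if $I(u,\varphi)=a$. It satisfies $\Gamma\to\Delta$ if it fails some element of $\Gamma$ or satisfies some element of $\Delta$. A model satisfies a sequent if all its worlds do. For a set of sequents $\Sigma$, we write $\Sigma\models\Gamma\to\Delta$ if all models of $\Sigma$ satisfy $\Gamma\to\Delta$.

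The non-modal part of \mvk{} consists of the identity axioms, the truth table axioms, and the structural rules of~\cite[Section~2]{KK}. It does not involve the order of $V$, and all we need is its soundness and strong completeness~\cite{KF}. Namely, call $h:\F\to V$ a \emph{valuation} if it respects the truth tables, formulas $\Box\varphi$ and $\Diamond\varphi$ being treated as variables. Then a sequent is derivable from $\Sigma$ in the non-modal part if and only if it is satisfied by all valuations satisfying $\Sigma$.

For the modal rules, let $\Gamma^\times$ consist of all $(\psi,b)$ such that, for some $(\Box\psi,a),(\Diamond\psi,a')\in\Gamma$, it is not the case that $a\leq b\leq a'$. The rules are
\begin{equation}\label{eq:rules}
\frac{\{(\varphi,b)\to\Gamma^\times: b\not\geq d\}}{(\Box\varphi,a),\Gamma\to}\ \ a\not\geq d
\qquad\qquad
\frac{\{(\varphi,b)\to\Gamma^\times: b\not\leq d\}}{(\Diamond\varphi,a),\Gamma\to}\ \ a\not\leq d
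\end{equation}
The next lemma adapts the completeness theorem of~\cite{KK}, and its proof, to lattices. In particular, if $V$ is a chain, our calculus has the same derivability relation as the one in~\cite{KK}.

\begin{lemma}\label{l:K}
A sequent $\Gamma\to\Delta$ is derivable from $\Sigma$ in \mvk{} if and only if $\Sigma\models\Gamma\to\Delta$.
\end{lemma}

\begin{proof}
If $u$ satisfies all of $\Gamma$, its successors satisfy nothing in $\Gamma^\times$. The premises of the first rule in~\eqref{eq:rules} then imply $I(u,\Box\varphi)\geq d$. This and its dual give soundness.

For completeness, let $W$ be the set of valuations satisfying all sequents derivable from $\Sigma$. It is closed in the compact space $V^{\F}$, and every sequent satisfied throughout $W$ is derivable from $\Sigma$. Put $hRg$ if $h(\Box\psi)\leq g(\psi)\leq h(\Diamond\psi)$ for all $\psi$, and put $I(h,p)=h(p)$. It suffices to show that $I(h,\varphi)=h(\varphi)$ for all $\varphi$. By induction and duality, this reduces to showing that $a=h(\Box\varphi)$ equals $d=\inf\{g(\varphi):hRg\}$.

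Clearly $a\leq d$. Suppose $a\not\geq d$. No $g\in W$ with $g(\varphi)\not\geq d$ is a successor of $h$. Hence each such $g$ satisfies an element of $\Gamma^\times$, for some finite set $\Gamma$ of labelled formulas satisfied by $h$. By compactness, one $\Gamma$ serves for all these $g$. Then the premises of the first rule in~\eqref{eq:rules} are derivable, while $h$ fails its conclusion. This contradicts $h\in W$.
\end{proof}

We now define the counterpart of a two-valued normal modal logic $L$. The \emph{admissible} sets of a model are the sets of worlds generated from the sets $\{u:I(u,p)=a\}$ by the Boolean operations and the operation $X\mapsto\{u:S(u)\cap X\neq\emptyset\}$.

\begin{definition}
A model is an \emph{$L$-model} if every theorem of $L$ is true at all its worlds whenever the variables of the theorem are interpreted by admissible sets. We write $\Sigma\models_L\Gamma\to\Delta$ if all $L$-models of $\Sigma$ satisfy $\Gamma\to\Delta$. The relation $\models_L$ is the \emph{counterpart} of $L$.
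\end{definition}

As usual, it is enough to check the axioms of $L$. Every model on an $L$-frame is an $L$-model. Admissible sets serve to cover all normal logics, including the Kripke incomplete ones. For canonical logics, such as the Sahlqvist logics and those in~\cite{KK}, they make no difference.

\begin{lemma}\label{l:canonical}
If $L$ is canonical, every $L$-model satisfies the same sequents as some model on an $L$-frame.
\end{lemma}

\begin{proof}
For a model $M$, let $M^\flat$ be the two-valued model on the same frame in which the variable $p^a$ is true where $p$ has the value $a$. The values of $\Box\varphi$ and $\Diamond\varphi$ are determined by which values $\varphi$ takes at the successors. So, by induction, each labelled formula, and hence each sequent, is expressed in $M^\flat$ by a two-valued modal formula that does not depend on $M$.

Let $M$ be an $L$-model and let $T$ be the set of formulas true throughout $M^\flat$. It includes $L$ and is closed under modus ponens and necessitation. Hence the maximal consistent sets including $T$ form a generated submodel of the canonical model of $L$, and the formulas true throughout this submodel are exactly those in $T$. Its frame is an $L$-frame. Since $T$ says that, for each $p$, exactly one $p^a$ is true, the submodel has the form $(M')^\flat$, and $M'$ is as required.
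\end{proof}

The first paragraph of this proof also shows that the truth set of every labelled formula is admissible.

\begin{definition}
A \emph{rule} consists of finitely many sequents, its premises, and one more sequent, its conclusion. An \emph{axiom} is a rule without premises. A set of rules $\R$ \emph{axiomatizes} $L$ if derivability in \mvk{} extended with all substitution instances of the rules in $\R$ coincides with $\models_L$. The set $\R$ is \emph{bounded} if, for some $N$, each of its rules contains at most $N$ variables.
\end{definition}

The following notions involve the base logic only.

\begin{definition}
A term function $t:V^m\to V$ \emph{exposes} a tuple $c\in V^m$ if
\[
t(c)\not\geq\inf\{t(x):x\neq c\}\qquad\mbox{or}\qquad t(c)\not\leq\sup\{t(x):x\neq c\}
\]
A set $U\subseteq V^m$ is \emph{$k$-definable} if there are term functions $t_1,\ldots,t_k$ and a set $U'\subseteq V^k$ such that
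\[
U=\{x\in V^m:(t_1(x),\ldots,t_k(x))\in U'\}
\]
Our two conditions are:
\begin{itemize}
\item[(E)] Every pair $c\in V^2$ is exposed by some term function.
\item[(D)] There is $k$ such that, for all $m\geq1$, every subset of $V^m$ is $k$-definable.
\end{itemize}
\end{definition}

If $t$ exposes $c$, it takes the value $t(c)$ only at $c$. When $V$ is a chain, $t$ exposes $c$ if and only if $c$ is its only point of minimum or its only point of maximum.

Before stating the main theorem, we test the conditions on several base logics. We use the fact, proved in Lemma~\ref{l:lattice}, that (E) implies (D) if the lattice operations $\wedge$ and $\vee$ are term functions.

\begin{example}\label{e:luk}
Let $J_a$ map $a$ to $\one$ and all other values to $\zero$. If $\wedge$, $\vee$, and all $J_a$ are term functions, both conditions hold, because $J_a(x)\wedge J_b(y)$ exposes $(a,b)$. This covers the finite-valued logics of {\L}ukasiewicz and Post and all semi-primal algebras with a bounded lattice reduct, see~\cite[Theorem~1.14]{KPT}.
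\end{example}

\begin{example}\label{e:goedel}
The three-valued G\"odel logic, on $\zero<a<\one$, is not semi-primal, but satisfies both conditions. The pairs in $\{\zero,\one\}^2$ are exposed by conjunctions of literals. The pairs $(a,\zero)$, $(a,a)$, and $(a,\one)$ are exposed by
\[
x\vee\neg x\vee\neg\neg y,\qquad x\vee\neg x\vee y\vee\neg y,\qquad \neg x\vee(y\supset x)
\]
respectively, and the remaining pairs are symmetric. In a G\"odel chain containing $\zero<a<b<\one$, condition (E) fails. Indeed, the subalgebra $\{\zero,a,b,\one\}$ has endomorphisms $f$ and $g$ that map $(a,b)$ to $(a,\one)$ and to $(b,\one)$, and $x\leq f(x)\leq g(x)$. Thus $t(a,b)\leq t(a,\one)\leq t(b,\one)$ for every term function $t$.
\end{example}

\begin{example}\label{e:monotone}
Suppose that all connectives are monotone with respect to some partial order on $V$ with two distinct comparable elements $a\prec b$. This is so for the empty set of connectives, for positive logic, and, with the information order, for the logics of Kleene and Belnap. Pass from $(a,\ldots,a)$ to $(b,\ldots,b)$ in $V^m$ by changing one entry at a time. A term function changes its value at most $n-1$ times on the way. Hence the set of tuples with an even number of entries $b$ is not $k$-definable for $m>k(n-1)$, and (D) fails.
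\end{example}

\begin{example}\label{e:EnotD}
Condition (E) does not imply (D). Let $V=\{00,01,10,11\}$ be linearly ordered in any way with $10$ on top. The connectives are bitwise conjunction and disjunction, the constants $00$ and $11$, the exchange of the two bits, and the operation $(aa',bb')\mapsto ab'$. The term functions are exactly those whose two output bits are monotone Boolean functions of the input bits. So (D) fails by Example~\ref{e:monotone}. Given $c$, let the first output bit be the conjunction of the input bits that are $1$ in $c$, and let the second be the disjunction of those that are $0$ in $c$. This function has the value $10$ only at $c$, so (E) holds.
\end{example}

\begin{example}
Condition (D) does not imply (E), and (E) may depend on the order. Let the term functions on $V=\{-1,0,1\}$ be all functions satisfying $t(-x)=-t(x)$.\footnote{They are generated by finitely many connectives, because they include a majority operation~\cite{BP}.} Let $\sigma(x)$ be the first nonzero entry of $x$, or $0$ if there is none. For $U\subseteq V^m$ and $\varepsilon=\pm1$, let $t_\varepsilon(x)$ be $\sigma(x)$ if $\varepsilon\sigma(x)x\in U$, and $0$ otherwise. Then $\sigma,t_1,t_{-1}$ define $U$, so (D) holds. For the order $-1<0<1$, the pair $(0,0)$ is not exposed. For the order $0<-1<1$, it is exposed by $\sigma$, and any other pair $c$ is exposed by the function that is $1$ at $c$, $-1$ at $-c$, and $0$ elsewhere.
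\end{example}

Recall that a \emph{very simple Sahlqvist formula} is an implication $\alpha\supset\beta$ in which $\alpha$ is built from variables, $\top$, and $\bot$ by $\wedge$ and $\Diamond$, and $\beta$ is positive~\cite[Section~3.6]{BRV}. Let $L_1$ be the extension of K with the two very simple Sahlqvist formulas
\begin{gather}
\Diamond\Diamond\Diamond q\supset(\Diamond\Diamond q\vee\Box\Box\Diamond\top)\label{eq:l1a}\\
\Diamond(q\wedge\Diamond q')\supset(\Diamond\Box q\vee\Diamond\Box q'\vee\Box\Box\Diamond\top)\label{eq:l1b}
\end{gather}
and let $L_2$ be the extension of K with the Sahlqvist formula
\begin{equation}\label{eq:l2}
\Diamond\Box\Box q\supset\Diamond\Diamond q
\end{equation}
which is the dual form of~\eqref{eq:geach}. By Sahlqvist's theorem, both logics are canonical.

\begin{theorem}\label{t:main}
Fix a base logic.
\begin{itemize}
\item[$(i)$] The following are equivalent.
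\begin{itemize}
\item[$(a)$] Every extension of {\rm K} with finitely many very simple Sahlqvist formulas is axiomatized by a finite set of axioms.
\item[$(b)$] $L_1$ is axiomatized by a bounded set of rules.
\item[$(c)$] Condition {\rm(E)} holds.
\end{itemize}
\item[$(ii)$] The following are equivalent.
\begin{itemize}
\item[$(a)$] Every finitely axiomatizable normal modal logic is axiomatized by a finite set of axioms.
\item[$(b)$] Each of $L_1$ and $L_2$ is axiomatized by a bounded set of rules.
\item[$(c)$] Conditions {\rm(E)} and {\rm(D)} hold.
\end{itemize}
\end{itemize}
In both parts, the axioms in $(a)$ can be computed from the two-valued ones.
\end{theorem}

In both parts, $(a)$ trivially implies $(b)$. We prove that $(c)$ implies $(a)$ in the next section, and that $(b)$ implies $(c)$ in Section~\ref{s:nec}.

\section{The axioms and the proof of the sufficiency part of Theorem~\ref{t:main}}\label{s:suff}

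In this section we assume (E).

\begin{lemma}\label{l:exposed}
For all $m\geq1$, every tuple in $V^m$ is exposed by a term function.
\end{lemma}

\begin{proof}
Let $f:V^m\to V^2$ be a pair of term functions that takes the value $f(c)$ only at $c$, and let $g$ expose $f(c)$. Then $g\circ f$ exposes $c$, because
\[
\{g(f(x)):x\neq c\}\subseteq\{g(y):y\neq f(c)\}
\]
For $m=1$, take $f(x)=(x,x)$. For a tuple $(c,a)\in V^m\times V$, take $f(x,y)=(t(x),y)$, where $t$ exposes $c$ by the induction hypothesis.
\end{proof}

A \emph{statement} is a Boolean combination of labelled formulas. Two statements are equivalent if they hold at the same worlds of every model. By conjunctive normal form, each statement is equivalent to a finite conjunction of sequents. It is also equivalent to a statement of the form $\bar\varphi\in U$, which says that the tuple of values of $\bar\varphi=(\varphi_1,\ldots,\varphi_m)$ belongs to $U\subseteq V^m$.

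\begin{lemma}\label{l:diamond}
For every statement $\theta$ one can compute a statement that, in every model, holds exactly at the worlds having a successor satisfying $\theta$. Consequently, the admissible sets of a model are the truth sets of statements.
\end{lemma}

\begin{proof}
Since $\theta$ is equivalent to a finite disjunction of statements $\bar\varphi\in\{c\}$, it suffices to treat one of them. Let $t$ expose $c$, and suppose that $t(c)\not\geq d$, where $d=\inf\{t(x):x\neq c\}$. If $\bar\varphi$ has the value $c$ at no successor of $u$, then $I(u,\Box t(\bar\varphi))\geq d$. Otherwise $I(u,\Box t(\bar\varphi))\leq t(c)$, whence $I(u,\Box t(\bar\varphi))\not\geq d$. So the required statement is the disjunction of $(\Box t(\bar\varphi),a)$ over all $a\not\geq d$. If $t$ exposes $c$ by means of the supremum, we use $\Diamond t(\bar\varphi)$ in the dual way.

Thus the truth sets of statements are closed under all operations generating the admissible sets, and we have already seen that they are admissible.
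\end{proof}

Let $\lambda(q_1,\ldots,q_j)$ be a two-valued modal formula, written with $\Diamond$ as its only modality, and let $\theta_1,\ldots,\theta_j$ be statements. Replace each $q_i$ with $\theta_i$, eliminate the occurrences of $\Diamond$ in $\lambda$ from the inside out by Lemma~\ref{l:diamond}, and pass to conjunctive normal form. We obtain a finite set of sequents $\lambda[\theta_1,\ldots,\theta_j]$. A substitution amounts to changing the values of the variables in a model. Therefore, for every substitution $\sigma$, the following holds.
\begin{itemize}
\item[$(*)$] A model satisfies $\sigma(\lambda[\theta_1,\ldots,\theta_j])$ if and only if $\lambda$ is true at all its worlds when each $q_i$ is interpreted as the truth set of $\sigma(\theta_i)$.
\end{itemize}

\begin{proof}[Proof of $(c)\Rightarrow(a)$ in Theorem~\ref{t:main}]
It is enough to compute a finite set of sequents whose substitution instances are all satisfied exactly by the $L$-models. Indeed, let $\Lambda$ be the set of these instances. Derivability from $\Sigma$ in the extended calculus is derivability from $\Sigma\cup\Lambda$ in \mvk{}, and, by Lemma~\ref{l:K}, this is consequence from $\Sigma$ in the sense of $\models_L$.

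\smallskip\noindent$\bullet$ For part $(ii)$, let $k$ be provided by (D). For each of the finitely many axioms $\lambda(q_1,\ldots,q_j)$ of $L$, take disjoint $k$-tuples of distinct variables $\bar p_1,\ldots,\bar p_j$ and the sequents
\begin{equation}\label{eq:ax}
\lambda[\bar p_1\in U_1,\ldots,\bar p_j\in U_j]\qquad U_1,\ldots,U_j\subseteq V^k
\end{equation}
By $(*)$, all their instances hold in $L$-models. Conversely, by Lemma~\ref{l:diamond}, an admissible set is the truth set of some statement $\bar\varphi\in U$. By (D), this statement is equivalent to $(t_1(\bar\varphi),\ldots,t_k(\bar\varphi))\in U'$, which is a substitution instance of $\bar p_i\in U'$. Since the tuples $\bar p_i$ are disjoint, the instances of~\eqref{eq:ax} cover all admissible interpretations of $\lambda$. Hence a model satisfying them is an $L$-model.

\smallskip\noindent$\bullet$ For part $(i)$, let $\lambda$ be a very simple Sahlqvist axiom $\alpha\supset\beta$ of $L$. We may assume that each variable of $\lambda$ occurs exactly once in $\alpha$. To achieve this, replace the occurrences of $q$ in $\alpha$ with distinct new variables, and replace $q$ in $\beta$ with their disjunction, the empty disjunction being $\bot$. Since $\alpha$ and $\beta$ are monotone, this does not change $L$. Now take the sequents
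\begin{equation}\label{eq:ax2}
\lambda[(p_1,a_1),\ldots,(p_j,a_j)]\qquad a_1,\ldots,a_j\in V
\end{equation}
Again, all their instances hold in $L$-models.

Conversely, let a model satisfy these instances. Call a set \emph{basic} if it is the truth set of one labelled formula. If $t$ exposes $c$, then $\bar\varphi\in\{c\}$ is equivalent to $(t(\bar\varphi),t(c))$. So every admissible set is a finite union of basic sets. Suppose that $\alpha(X_1,\ldots,X_j)$ is true at $u$, for admissible $X_1,\ldots,X_j$. Since $\alpha$ preserves finite unions, including the empty one, in each argument, there are basic sets $Y_i\subseteq X_i$ such that $\alpha(Y_1,\ldots,Y_j)$ is true at $u$. By~\eqref{eq:ax2} and $(*)$, so is $\beta(Y_1,\ldots,Y_j)$ and, by monotonicity, so is $\beta(X_1,\ldots,X_j)$. Hence the model is an $L$-model.
\end{proof}

\section{Standard models and the proof of the necessity part of Theorem~\ref{t:main}}\label{s:nec}

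We need models whose structure is visible to formulas, even if there are no connectives at all. At the same time, on one part of such a model, formulas should be able to express no more than terms do.

\begin{definition}
Let $\langle W,R\rangle$ be a finite frame such that $V^m\subseteq W$ and $S(x)=\{x\}$ for all $x\in V^m$. The worlds in $V^m$ are called \emph{terminal} and the others \emph{inner}. Let $B$ be the set of all functions $b:W\to V$ whose restriction to $V^m$ is a term function. In the \emph{standard model} $M$ on this frame, each $b\in B$ is the interpretation of a variable $p_b$, and all remaining variables are interpreted by some fixed element of $B$.
\end{definition}

At a terminal world, $\Box\varphi$ and $\Diamond\varphi$ have the value of $\varphi$. Therefore the function $\|\varphi\|:u\mapsto I(u,\varphi)$ belongs to $B$ for every formula $\varphi$. Also, $B$ separates the worlds: terminal worlds are separated by the projections, and the values at inner worlds are arbitrary.

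A world $u'$ of a model $M'=\langle W',R',I'\rangle$ \emph{copies} a world $u$ of $M$ if $I'(u',\varphi)=I(u,\varphi)$ for all formulas $\varphi$ in the variables $p_b$. A world copies at most one world of $M$.

A world $u$ of $M$ is \emph{plain} if it has at most one successor or all its successors are inner. We say that $M'$ \emph{follows} $M$ if, whenever $u'$ copies a plain world $u$, every successor of $u'$ copies a successor of $u$, and every successor of $u$ is copied by a successor of $u'$.

\begin{lemma}\label{l:copy}
Let a world $u'$ of an arbitrary model copy $u$.
\begin{itemize}
\item[$(i)$] $u'$ is a dead end if and only if $u$ is.
\item[$(ii)$] If $S(u)=\{v\}$, all successors of $u'$ copy $v$.
\item[$(iii)$] If $u'$ has exactly one successor, so has $u$.
\end{itemize}
\end{lemma}

\begin{proof}
A world is a dead end if and only if $\Box p_b$ has the value $\one$ and $\Diamond p_b$ has the value $\zero$ there. This gives $(i)$. Next, $\Box\varphi$ and $\Diamond\varphi$ both have the value $a$ at a world if and only if the world has successors and $\varphi$ has the value $a$ at all of them. This gives $(ii)$ and, since $B$ separates the worlds, $(iii)$.
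\end{proof}

Let $\Phi=\{p_b,\Box p_b,\Diamond p_b:b\in B\}$ and $\Gamma_u=\{(\varphi,I(u,\varphi)):\varphi\in\Phi\}$. Let $\Sigma_M$ consist of the sequents $\Gamma\to$ such that $\Gamma$ is the graph of a function $\Phi\to V$ and differs from all $\Gamma_u$, $u\in W$. This set is finite, and $M$ satisfies it.

\begin{lemma}\label{l:follow}
Every model $M'$ of $\Sigma_M$ follows $M$, and its worlds satisfying all of $\Gamma_u$ copy $u$.
\end{lemma}

\begin{proof}
Each $u'\in W'$ satisfies all of $\Gamma_u$ for exactly one $u$, which we denote by $f(u')$. We show by induction on formulas $\varphi$ in the variables $p_b$ that $I'(u',\varphi)=I(f(u'),\varphi)$ for all $u'$. Variables and connectives are immediate. For $\Box\varphi$, let $b=\|\varphi\|$. By the induction hypothesis, $\varphi$ and $p_b$ have equal values throughout $M'$. Hence
\[
I'(u',\Box\varphi)=I'(u',\Box p_b)=I(f(u'),\Box p_b)=I(f(u'),\Box\varphi)
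\]
and likewise for $\Diamond\varphi$. Thus every $u'$ copies $f(u')$.

Let $u=f(u')$ be plain. By Lemma~\ref{l:copy}, we may assume that $S(u)$ is a nonempty set of inner worlds. Suppose that $v'\in S(u')$ and $f(v')\notin S(u)$. Choose $b\in B$ that has a constant value $a\neq b(f(v'))$ on $S(u)$. Then $\Box p_b$ and $\Diamond p_b$ have the value $a$ at $u$, and hence at $u'$. This implies $I'(v',p_b)=a$, a contradiction.

Finally, let $v\in S(u)$, and choose $b\in B$ that is $\one$ at $v$ and $\zero$ at all other inner worlds. Then $I'(u',\Diamond p_b)=\one$. So $b(f(v'))\neq\zero$ for some $v'\in S(u')$. Since $f(v')\in S(u)$, we have $f(v')=v$.
\end{proof}

\begin{definition}
A standard model $M$ with a distinguished world $r$ is an \emph{$N$-obstruction} for $L$ if the following holds.
\begin{itemize}
\item[(O1)] If a model on an $L$-frame follows $M$, none of its worlds copies $r$.
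\item[(O2)] For all $b_1,\ldots,b_N\in B$, the model on the frame of $M$ that interprets $p_1,\ldots,p_N$ by $b_1,\ldots,b_N$ satisfies the same sequents in these variables as some model on an $L$-frame.
\end{itemize}
\end{definition}

A rule is \emph{$L$-sound} if every $L$-model of its premises satisfies its conclusion.

\begin{lemma}\label{l:obstruction}
\begin{itemize}
\item[$(i)$] If $M$ is an $N$-obstruction for $L$, the set of sequents satisfied by $M$ is closed under all substitution instances of $L$-sound rules with at most $N$ variables.
\item[$(ii)$] If a canonical logic $L$ has an $N$-obstruction for every $N\geq1$, no bounded set of rules axiomatizes it.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ We may assume that the variables of the rule are among $p_1,\ldots,p_N$. Given a substitution $\sigma$, apply (O2) to $b_i=\|\sigma(p_i)\|$. We obtain an $L$-model that satisfies a sequent in these variables if and only if $M$ satisfies its instance under $\sigma$. So, if $M$ satisfies the instances of the premises, it satisfies the instance of the conclusion.

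$(ii)$ Suppose that $\R$ axiomatizes $L$ and that its rules have at most $N$ variables. These rules are $L$-sound. Let $M$ be an $N$-obstruction. By (O1) and Lemmas~\ref{l:follow} and~\ref{l:canonical},
\[
\Sigma_M\models_L\Gamma_r\to
\]
However, by $(i)$ and the soundness of \mvk{}, everything derivable from $\Sigma_M$ is satisfied by $M$, whereas $\Gamma_r\to$ fails at $r$.
\end{proof}

To verify (O2), we shall identify two worlds at which $p_1,\ldots,p_N$ have the same values. The two worlds will either both be terminal or have the same successors. In both cases the quotient map $f$ sends $S(u)$ onto $S(f(u))$ for every $u$. Therefore it preserves the values of all formulas in $p_1,\ldots,p_N$ and, being surjective, does not change the set of satisfied sequents in these variables.

\begin{lemma}\label{l:D}
If {\rm(D)} fails, $L_2$ has an $N$-obstruction for every $N\geq1$.
\end{lemma}

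\begin{proof}
A frame validates~\eqref{eq:l2} if and only if
\begin{equation}\label{eq:f2}
S^2(u)\cap S^2(v)\neq\emptyset\quad\mbox{whenever }v\in S(u)
\end{equation}
Let $U\subseteq V^m$ not be $N$-definable. We take the terminal worlds $V^m$ and the inner worlds $r$, $s$, and $\hat x$, for $x\in V^m$, with
\[
S(\hat x)=\{x\},\qquad S(s)=\{\hat x:x\notin U\},\qquad S(r)=\{s\}\cup\{\hat x:x\in U\}
\]
All worlds are plain. The sets
\[
S^2(s)=V^m\setminus U\qquad\mbox{and}\qquad S^2(r)=U\cup\{\hat x:x\notin U\}
\]
are disjoint. Every edge $(u,v)$ other than $(r,s)$ satisfies~\eqref{eq:f2}, because then $v$ is $x$ or $\hat x$ for some terminal $x$, and $x\in S^2(u)\cap S^2(v)$.

For (O1), let $M'$ follow $M$ and let $r'$ copy $r$. Some successor $s'$ of $r'$ copies $s$. The worlds in $S^2(r')$ copy worlds in $S^2(r)$, and those in $S^2(s')$ copy worlds in $S^2(s)$. Hence $S^2(r')\cap S^2(s')=\emptyset$, and the frame of $M'$ is not an $L_2$-frame.

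For (O2), let $b_1,\ldots,b_N\in B$. Their restrictions to $V^m$ do not define $U$. So there are $x\in U$ and $y\in V^m\setminus U$ with $b_i(x)=b_i(y)$ for all $i$. After $x$ and $y$ are identified, the edge $(r,s)$ satisfies~\eqref{eq:f2} as well, and we have an $L_2$-frame.
\end{proof}

The idea of the second construction is that an edge to a pair that is not exposed may be added without being noticed. Axiom~\eqref{eq:l1a} requires such an edge from at least one of many similar worlds. Axiom~\eqref{eq:l1b} permits it only when two of these worlds have been identified.

\begin{lemma}\label{l:E}
If {\rm(E)} fails, $L_1$ has an $N$-obstruction for every $N\geq1$.
\end{lemma}

\begin{proof}
A frame validates~\eqref{eq:l1a} and~\eqref{eq:l1b} if and only if the following holds for every $u$ such that $S^2(u)$ contains a dead end.
\begin{itemize}
\item[(F1)] $S^3(u)\subseteq S^2(u)$.
\item[(F2)] If $v\in S(u)$ and $w\in S(v)$, there is $e\in S(u)$ such that $S(e)\subseteq\{v\}$ or $S(e)\subseteq\{w\}$.
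\end{itemize}
Let $c\in V^2$ not be exposed, and let $X=V^2\setminus\{c\}$. Then, for every binary term function $t$,
\begin{equation}\label{eq:hidden}
\inf t(X)=\inf t(V^2)\qquad\mbox{and}\qquad\sup t(X)=\sup t(V^2)
\end{equation}
Put
\[
Z=\{z_i:0\leq i\leq n^N\},\qquad Y=\{y_{ij}:0\leq i<j\leq n^N\},\qquad P=X\cup Y\cup\{o,g\}
\]
The terminal worlds are those in $V^2$. The inner worlds and their successors are listed below.
\[
\begin{array}{l|l}
\mbox{world}&\mbox{set of successors}\\ \hline
z_i\in Z&X\\
y_{ij}\in Y&\{z_i,z_j\}\\
o&\emptyset\\
g&\{c\}\\
\hat w,\ w\in P&\{w\}\\
r&Z\cup Y\cup\{\hat w:w\in P\}
\end{array}
\]
All worlds outside $Z$ are plain. The only world with a dead end two steps away is $r$, and
\[
S^2(r)=P\cup Z,\qquad S^3(r)=X\cup Z\cup\{c\}
\]

\noindent$\bullet$ For (O1), suppose that a model on an $L_1$-frame follows $M$ and that its world $r'$ copies $r$. Following the path $r,\hat o,o$, we find a dead end in $S^2(r')$. So (F1) and (F2) hold for $r'$. Following the path $r,\hat g,g,c$, we find $c'\in S^3(r')$ that copies $c$.

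By (F1), there is $v'\in S(r')$ with $c'\in S(v')$. The world $v'$ copies a successor $v$ of $r$. If $v$ were plain, we would have $c\in S(v)$, but $c\notin S^2(r)$. Hence $v\in Z$.

By (F2), there is $e'\in S(r')$ with $S(e')\subseteq\{v'\}$ or $S(e')\subseteq\{c'\}$. It copies a successor $e$ of $r$. No successor of $r$ is a dead end. So, by Lemma~\ref{l:copy}, $e'$ has exactly one successor, and then so has $e$. Since $|X|\geq3$, it follows that $e=\hat w$ for some $w\in P$. Thus $v'$ or $c'$ copies $w$, that is, $w=v$ or $w=c$. This is impossible, because neither $v$ nor $c$ belongs to $P$.

\smallskip\noindent$\bullet$ For (O2), let $b_1,\ldots,b_N\in B$. Since $|Z|>n^N$, there are $i<j$ such that each of these functions has equal values at $z_i$ and $z_j$. Add the edges from $z_i$ and from $z_j$ to $c$. The values of any formula in $p_1,\ldots,p_N$ on $V^2$ form a term function. Hence, by~\eqref{eq:hidden} and induction on formulas, the new edges change no value of such a formula at any world. Now identify $z_i$ and $z_j$, and call the resulting world $z$.

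In the new frame, (F1) and (F2) have to be checked only for $r$. The set $S^3(r)$ still consists of $c$ and the worlds from $X$ and $Z$, and now $c\in S^2(r)$. This gives (F1). For a path $r,v,w$, the world $e$ required by (F2) is as follows.
\[
\begin{array}{l|l}
\mbox{path}&e\\ \hline
v=\hat w&\hat w\\
v\in Y&\hat v\\
v\in Z,\ w\in X&\hat w\\
v=z,\ w=c&y_{ij},\ \mbox{because now }S(y_{ij})=\{z\}
\end{array}
\]
So the new frame is an $L_1$-frame.
\end{proof}

\begin{proof}[Proof of $(b)\Rightarrow(c)$ in Theorem~\ref{t:main}]
By Lemmas~\ref{l:obstruction} and~\ref{l:E}, a bounded axiomatization of $L_1$ implies (E). By Lemmas~\ref{l:obstruction} and~\ref{l:D}, a bounded axiomatization of $L_2$ implies (D).
\end{proof}

\begin{remark}
The proof uses only consequences from finite sets of sequents. Also, all the frames constructed above validate the Sahlqvist formula $\Box^4(\Diamond q\supset q)$. So Lemmas~\ref{l:D} and~\ref{l:E} remain true if this formula is added to $L_1$ and $L_2$. In the resulting logics, every formula is equivalent to one of modal depth at most five. Thus, when the conditions fail, transfer fails already for a locally tabular Sahlqvist logic.
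\end{remark}

\section{Decidability of the criteria}\label{s:dec}

The term functions of a given arity can be computed by closing the set of projections under the truth tables. So (E) is decidable. Condition (D), however, involves all arities $m$ and an unknown number $k$. We show that, in the presence of (E), both can be bounded in terms of $n$.

We use the dual Ramsey theorem of Graham and Rothschild~\cite{GR}: for all positive integers $s\leq m$ and $\rho$ there is $\ell$ such that, whenever the partitions of $\{1,\ldots,\ell\}$ into $s$ blocks are coloured with $\rho$ colours, there is a partition into $m$ blocks all of whose coarsenings into $s$ blocks have the same colour. For $m\geq n$, applying the theorem $n$ times in succession gives one $\ell$ for which one partition into $m$ blocks serves all $s=1,\ldots,n$ simultaneously.

For $a\in V$, let $C_a^m$ be the set of tuples in $V^m$ having an entry $a$.

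\begin{lemma}\label{l:ramsey}
If, for some $k$, the sets $C_a^m$ are $k$-definable for all $m$, then they are $n^n$-definable for all $m$.
\end{lemma}

\begin{proof}
It suffices to consider $m\geq n$, because the smaller arities are obtained by identifying variables.

For a tuple $x$, let $\pi(x)$ be the partition of its positions according to equality of entries, and let $\tau(x)$ be the list of its distinct entries in the order of their first occurrences. A partition into $s$ blocks and a list of $s$ distinct values determine exactly one tuple. There are at most $n^n$ such lists in total, because a list can be recovered after it is padded to length $n$ by repeating its last entry.

Choose $\ell$ as above for $m$ and $\rho=(n^k)^{n^n}$, and let $\bar t=(t_1,\ldots,t_k)$ define $C_a^\ell$. Colour a partition $\pi$ into $s\leq n$ blocks with the function that maps each list $\tau$ of $s$ distinct values to $\bar t(x)$, where $\pi(x)=\pi$ and $\tau(x)=\tau$. Take the partition into $m$ blocks provided by the theorem, and number its blocks in the order of their least elements.

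For $y\in V^m$, let $y^\ast\in V^\ell$ have the entry $y_i$ throughout the $i$th block. Then $\bar t'(y)=\bar t(y^\ast)$ is a tuple of term functions of $y$. It defines $C_a^m$, because $y$ and $y^\ast$ have the same entries. Moreover, $\tau(y^\ast)=\tau(y)$, and $\pi(y^\ast)$ is a coarsening of our partition whose number of blocks is the length of $\tau(y)$. Hence $\bar t'(y)$ depends only on $\tau(y)$, and $\bar t'$ takes at most $n^n$ values in $V^k$.

Any $j$ distinct vectors are separated by at most $j-1$ coordinates: choose coordinates one at a time, each splitting a class of vectors not yet separated. So at most $n^n$ components of $\bar t'$ determine $\bar t'$, and these components define $C_a^m$.
\end{proof}

\begin{theorem}\label{t:bound}
Assume {\rm(E)}, and let $k=n^{n+1}$. Then {\rm(D)} holds if and only if every subset of $V^{2k}$ is $k$-definable.
\end{theorem}

\begin{proof}
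Assume (D), and let $U\subseteq V^m$. By Lemma~\ref{l:exposed}, each $c\in U$ is exposed by a term function $t_c$. Put $U_a=\{c\in U:t_c(c)=a\}$. For $c\in U_a$, the function $t_c$ takes the value $a$ only at $c$. Therefore $x\in U_a$ if and only if the tuple $(t_c(x))_{c\in U_a}$ has an entry $a$. By Lemma~\ref{l:ramsey}, each nonempty $U_a$ is $n^n$-definable. Hence $U=\bigcup_{a\in V}U_a$ is $n^{n+1}$-definable.

Conversely, let all subsets of $V^{2k}$ be $k$-definable. The intersection of two $k$-definable subsets of $V^m$ is the preimage of a subset of $V^{2k}$ under a tuple of term functions. So it is $k$-definable. The $k$-definable subsets of $V^m$ are also closed under complement, and they include all sets $\{x:x_i=a\}$. Hence they are all the subsets of $V^m$.
\end{proof}

\begin{corollary}
For each of the two parts of Theorem~\ref{t:main}, it is decidable whether a given base logic has the equivalent properties listed there.
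\end{corollary}

\begin{proof}
By Theorem~\ref{t:bound}, it suffices to inspect the term functions of arities $2$ and $2n^{n+1}$.
\end{proof}

\section{Lattice connectives and the Hennessy--Milner property}\label{s:hm}

A base logic has the \emph{Hennessy--Milner property} if any two worlds of finite models at which all formulas have the same values are bisimilar. Here a bisimulation is a relation that preserves the values of the variables and satisfies the usual back and forth conditions.

\begin{lemma}\label{l:hm}
{\rm(Cf.~\cite{MM14,MM18}.)} A base logic has the Hennessy--Milner property if and only if it satisfies {\rm(E)}.
\end{lemma}

\begin{proof}
Assume (E). By Lemma~\ref{l:diamond}, every two-valued modal formula in the variables $p^a$ is expressed by a statement. So, if all formulas have the same values at two worlds, these worlds are modally equivalent in the two-valued models defined in the proof of Lemma~\ref{l:canonical}. By the two-valued Hennessy--Milner theorem~\cite[Theorem~2.24]{BRV}, they are bisimilar.

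Conversely, let $c\in V^2$ not be exposed. Take the terminal worlds $V^2$ and two more worlds $z$ and $z'$, with $S(z)=V^2\setminus\{c\}$ and $S(z')=V^2$. On $V^2$, interpret $p_2$ by the second projection and all other variables by the first. Give all variables the value $\zero$ at $z$ and $z'$. By~\eqref{eq:hidden}, every formula has the same value at $z$ and $z'$. They are not bisimilar, because $(p_1,p_2)$ has the value $c$ at a successor of $z'$ and at no successor of $z$.
\end{proof}

\begin{lemma}\label{l:lattice}
If $\wedge$ and $\vee$ are term functions, then {\rm(E)} implies {\rm(D)}, with $k=2n$.
\end{lemma}

\begin{proof}
Let $U\subseteq V^m$. By Lemma~\ref{l:exposed}, for each $c\in U$ there are a term function $t_c$ and $d\in V$ such that either $t_c(x)\not\geq d$ holds exactly for $x=c$, or $t_c(x)\not\leq d$ holds exactly for $x=c$. Divide $U$ into at most $2n$ nonempty parts according to $d$ and to the alternative chosen. For a part $G$ of the first kind,
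\[
x\in G\quad\mbox{if and only if}\quad\bigwedge_{c\in G}t_c(x)\not\geq d
\]
and dually for a part of the second kind. So each part is $1$-definable.
\end{proof}

Together with Theorem~\ref{t:main}, the two lemmas give the following.

\begin{theorem}\label{t:lattice}
Let $\wedge$ and $\vee$ be term functions. Every finitely axiomatizable normal modal logic is axiomatized by a finite set of axioms if and only if the base logic has the Hennessy--Milner property.
\end{theorem}

\begin{example}
Let $n=2$. The pair $(\one,\one)$ can be exposed only by conjunction or its negation, $(\zero,\zero)$ only by disjunction or its negation, and $(\one,\zero)$ only by implication or its negation. The negations of conjunction and of disjunction are each functionally complete. Hence finite axiomatizability transfers for all normal logics exactly when $\wedge$, $\vee$, and one of $x\supset y$ and $x\wedge\neg y$ are term functions.
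\end{example}

\section{Weak completeness and Hilbert-style calculi}\label{s:weak}

In this section, $V$ is linearly ordered, and $\wedge$ and $\vee$ are term functions. We show that the assumptions $\Sigma_M$ are then unnecessary. A sequent is \emph{$L$-valid} if all $L$-models satisfy it.

\begin{lemma}\label{l:all}
Every model follows every standard model.
\end{lemma}

\begin{proof}
Let $u'$ copy a plain world $u$. By Lemma~\ref{l:copy}, we may assume that $S(u)$ consists of at least two worlds, all inner. For $v\in S(u)$, let $q_v$ be a variable $p_b$ such that $b$ is $\one$ at $v$ and $\zero$ at all other inner worlds. At $u$, and hence at $u'$, the formulas
\[
\Box\bigvee_{v\in S(u)}q_v,\qquad\Diamond q_v,\qquad\Diamond(q_v\wedge q_w)\quad(v\neq w)
\]
have the values $\one$, $\one$, and $\zero$, respectively. Since $V$ is a finite chain, at each successor of $u'$ one $q_v$ has the value $\one$ and the others have the value $\zero$. Moreover, each $v\in S(u)$ occurs in this way.

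Let $q_v$ have the value $\one$ at $v'\in S(u')$. For every formula $\varphi$ in the variables $p_b$, both
\[
\Box\Big(\varphi\vee\bigvee_{w\in S(u)\setminus\{v\}}q_w\Big)\qquad\mbox{and}\qquad\Diamond(\varphi\wedge q_v)
\]
have the value $I(v,\varphi)$ at $u$, and hence at $u'$. The first gives $I'(v',\varphi)\geq I(v,\varphi)$, and the second gives $I'(v',\varphi)\leq I(v,\varphi)$. So $v'$ copies $v$.
\end{proof}

\begin{theorem}\label{t:weak}
Let $V$ be linearly ordered, and let $\wedge$ and $\vee$ be term functions. If {\rm(E)} holds, then, for every finitely axiomatizable normal modal logic $L$, the $L$-valid sequents are the theorems of an extension of \mvk{} with finitely many axioms. If {\rm(E)} fails, no extension of \mvk{} with a bounded set of $L_1$-sound rules proves all $L_1$-valid sequents.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{t:main} and Lemma~\ref{l:lattice}.

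For the second, let the rules have at most $N$ variables, and let $M$ and $r$ be the $N$-obstruction from Lemma~\ref{l:E}. By (O1) and Lemma~\ref{l:all}, no world of any model on an $L_1$-frame copies $r$. The $L_1$-frames are first-order definable, and each labelled formula has a first-order translation in the unary predicates $p^a$. By compactness, there is a finite nonempty set $\Gamma$ of labelled formulas satisfied by $r$ such that $\Gamma\to$ holds in all models on $L_1$-frames. By Lemma~\ref{l:canonical}, this sequent is $L_1$-valid. It fails in $M$, whereas, by Lemma~\ref{l:obstruction}$(i)$, all theorems of the extension hold in $M$.
\end{proof}

With an implication, the labels can be removed as well. A formula $\varphi$ is \emph{$L$-valid} if the sequent $\to(\varphi,\one)$ is, and we regard Hilbert-style axioms and rules as rules between sequents of this form.

\begin{corollary}
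Let $V$ be linearly ordered, and let $\wedge$, $\vee$, and $\supset$ be term functions, where $\one\supset b=b$, and $a\supset b=\one$ if and only if $a\leq b$.\footnote{All finite MTL-chains, and their expansions with further connectives, satisfy these assumptions.} If the base logic lacks the Hennessy--Milner property, no Hilbert-style calculus with a bounded set of $L_1$-sound axioms and rules proves all $L_1$-valid formulas.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:hm}, (E) fails. Take $M$, $r$, and $\Gamma$ as in the proof of Theorem~\ref{t:weak}. For each $a\in V$, choose a variable $q_a$ that has the value $a$ at $r$. Let $a^+$ be the immediate successor of $a<\one$ in $V$, and put
\[
\eta=\bigwedge_{(\varphi,a)\in\Gamma}\big((\varphi\supset q_a)\wedge(q_a\supset\varphi)\big),
\qquad
\delta=\bigvee_{a<\one}(q_{a^+}\supset q_a)
\]
We claim that $\eta\supset\delta$ is $L_1$-valid. Consider a world of an $L_1$-model at which the value of $\delta$ is less than $\one$. There the values of the $q_a$ increase strictly with $a$, so each $q_a$ has the value $a$. Let $d$ be the greatest value below $\one$. The value of $\delta$ is at least $\one\supset d=d$. Since the world does not satisfy all of $\Gamma$, the value of $\eta$ is at most $d$. This proves the claim.

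At $r$, however, $\eta$ has the value $\one$ and $\delta$ does not. Thus $M$ does not satisfy $\to(\eta\supset\delta,\one)$ and, by Lemma~\ref{l:obstruction}$(i)$, the formula $\eta\supset\delta$ is not provable.
\end{proof}

\end{document}
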